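\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathbb{I}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem*{condP}{Condition P}

\begin{document}

\title{Positive Observers for Leader-following Consensus: An Exact Existence Test, and the Minimal Order for Marginally Stable Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper determines when the state of a positive linear leader can be recovered from its output by an internally positive linear observer of any finite order. The answer is a finite eigenvector test, valid for any number of outputs, in discrete and in continuous time. If the discrete-time test fails, no order-preserving estimator, even a nonlinear and time-varying one, has a uniform $o(1/k)$ error bound. For discrete-time leaders with spectral radius at most one, the same test decides whether an output-based distributed positive observer exists under arbitrary switching among digraphs rooted at the leader. For marginally stable leaders and followers that exchange output estimates, we also find the exact minimal observer order. With a scalar output and an $n$-dimensional leader, its worst case is $e^{(1+o(1))\sqrt{n\ln n}}$.

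\section{Introduction}

A standard way to make heterogeneous agents track a leader is to equip each of them with a distributed observer and to feed the estimate to a local tracking controller \cite{su,liuhuang}. When the agents are positive systems, whose variables are amounts or concentrations, one would like the observer to be a positive system too. It then returns nonnegative estimates for all nonnegative measurements, including noisy ones, and it preserves the order between signals.

Li, Zhang, Tang, and Li \cite{li} carried out this program for marginally stable positive leaders over switching connected graphs; see \cite{li2} for a related continuous-time design. Their observer transmits the whole state of the leader. For standard linear agents, output information is known to be enough under suitable assumptions \cite{tuna,park}. We ask whether the same holds under positivity, and how large the observer must be.

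Already for one follower this contains the existence problem for positive linear observers. Observers of Luenberger form were studied in \cite{hof,dautrebande,hardin,rami} and recently in \cite{ohlin}. That form is restrictive. Back and Astolfi \cite{back} enlarged it through coordinate changes and positive realizations of higher order, and obtained necessary conditions and sufficient conditions. To our knowledge, no exact criterion is available for general multi-output systems and unrestricted observer order. A search over orders cannot supply one, because the required order is unbounded even for three-dimensional leaders (Section~\ref{sec:example}).

Our approach is to run the leader backward in time. We identify, for each part of the leader, the sensors that a positive observer is able to use. We then decide whether nonnegative past readings of those sensors force the present state of that part to be positive. This gives three contributions.
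\begin{itemize}
\item We give a necessary and sufficient eigenvector test for the existence of an internally positive state observer of any order. No irreducibility or stability assumption is needed. Nonlinear order-preserving estimators with a uniform $o(1/k)$ error bound exist under exactly the same test (Theorem~\ref{thm:exist}). The linear problem is also settled in continuous time (Theorem~\ref{thm:ct}).
\item For leaders with spectral radius at most one, the test is necessary and sufficient for a distributed positive state observer over arbitrarily switching rooted digraphs. Only output estimates are exchanged (Theorem~\ref{thm:dist}).
\item For marginally stable leaders, we determine which linear functions of the state such a network can estimate, and its exact minimal order (Theorem~\ref{thm:order}). For some permutation leaders, short messages force a superpolynomial order (Corollary~\ref{cor:landau}).
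\end{itemize}

Section~\ref{sec:pre} collects the tools and states the problem. Section~\ref{sec:main} proves the main theorems, and Section~\ref{sec:discuss} treats continuous time, consensus, and earlier work. Examples and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Preliminary}\label{sec:pre}

Inequalities between vectors or matrices are entrywise, and $v\gg{\bf 0}$ means that all entries are positive. We write $\|\cdot\|$ for the maximum norm and $\rho(\cdot)$ for the spectral radius. For index sets $I,J$, the symbols $x_I$ and $A_{IJ}$ denote the corresponding subvector and submatrix.

\subsection{Graph theory}

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. The digraph $\G(k)$ switches arbitrarily within a given nonempty set. Put $a_{ij}(k)=1$ if follower $i$ hears node $j\ne i$ at time $k$, and $a_{ij}(k)=0$ otherwise.

\begin{ass}\label{ass:graph}
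In each admissible digraph, every follower is reachable from node $0$.
\end{ass}

Fix $0<\mu<1/N$. Define $W(k)\in\R_+^{N\times N}$ by $W_{ij}(k)=\mu a_{ij}(k)$ for $j\neq i$ and $W_{ii}(k)=1-\mu\sum_{j=0}^Na_{ij}(k)$. The next estimate is standard.

\begin{lem}\label{lem:graph}
Under Assumption~\ref{ass:graph}, there are $c>0$ and $0<\theta<1$ such that every product of $s$ matrices $W(k)$, taken at any times, has norm at most $c\theta^s$.
\end{lem}
\begin{proof}
Let $d$ be ${\bf 1}$ minus the vector of row sums of the product. A further factor on the left replaces $d$ by $Wd+\mu\,\mbox{col}(a_{10},\dots,a_{N0})$. Positive entries stay positive, and by Assumption~\ref{ass:graph} at least one zero entry, if any remains, becomes positive. After $s$ factors, each positive entry is at least $\delta^s$, where $\delta=\min\{\mu,1-N\mu\}$. Thus $N$ factors have norm at most $1-\delta^N$, while each factor has norm at most one.
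\end{proof}

\subsection{Positive system}

We use standard Perron--Frobenius theory \cite{berman}. Let $A\in\R_+^{n\times n}$. State $j$ \emph{feeds} state $i$ if $(A^t)_{ij}>0$ for some $t\ge0$. A \emph{class} is a maximal set of states that feed each other. A class $J$ and its states are \emph{persistent} if $\rho(A_{JJ})\ge1$. If $q$ is a multiple of the period of such a class, then $A_{JJ}^q$ is a direct sum of primitive blocks with the same spectral radius.

A \emph{history} of $A$ is a real solution of $x(k+1)=Ax(k)$, $k\in\Z$, that grows at most polynomially as $k\to-\infty$. Equivalently, it is a solution in the spectral subspace of the eigenvalues with $|\lambda|\ge1$. Histories may have negative entries. They form a finite-dimensional space, and a history that vanishes at one time vanishes identically. Every forward trajectory is the sum of a history and an exponentially decaying term.

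\begin{lem}\label{lem:basic}
Let $P$ be the set of persistent states and $R$ its complement.
\begin{itemize}
\item[1)] Every history satisfies
\begin{equation}\label{eq:voc}
x_R(k)=\sum\nolimits_{t\ge0}A_{RR}^tA_{RP}\,x_P(k-1-t).
\end{equation}
\item[2)] There is $g\ge{\bf 0}$ with $Ag\ge g$ whose support is the set of states fed by $P$.
\end{itemize}
\end{lem}
\begin{proof}
The matrix $A_{RR}$ is Schur, so $A_{RR}^tx_R(k-t)\to{\bf 0}$. Iterating the dynamics gives 1). For 2), let $g_0$ be the sum of the Perron vectors of the persistent classes, padded with zeros. Then $Ag_0\ge g_0$, so $A^tg_0$ is nondecreasing in $t$. Take $g=A^ng_0$.
\end{proof}

We also need a form of the separation theorem for cones that may not be closed.

\begin{lem}\label{lem:sep}
Let $f$ and $\{f_\alpha\}$ be linear functionals on a finite-dimensional real space. Suppose that the inequalities $f(v)\le0$ and $f_\alpha(v)\ge0$ for all $\alpha$ can hold together only as equalities. Then $f$ is a finite nonnegative combination of the $f_\alpha$.
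\end{lem}
\begin{proof}
Otherwise, some nonzero linear form on the span of $f$ and the $f_\alpha$ is nonpositive at $f$ and nonnegative at every $f_\alpha$. This form is evaluation at some $v$, which contradicts the hypothesis.
\end{proof}

\subsection{Problem formulation}

The leader is
\begin{equation}\label{sys:leader}
x(k+1)=Ax(k),\quad y(k)=Cx(k),\qquad A\in\R_+^{n\times n},\ C\in\R_+^{p\times n}.
\end{equation}
We call it \emph{marginally stable} if the powers $A^k$ are bounded. The leaders in \cite{li} have this property. A \emph{positive observer} of order $m$ is a system
\begin{equation}\label{sys:central}
\eta(k+1)=F\eta(k)+Gy(k),\quad w(k)=H\eta(k),\quad \eta\in\R^m,
\end{equation}
with $F,G,H\ge{\bf 0}$ and $F$ Schur, such that $w(k)-x(k)\to{\bf 0}$ for all nonnegative initial states.

In the distributed version, each follower replaces $y$ by an average of the output estimates that it hears:
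\begin{align}\label{sys:dist}
\begin{split}
\eta_i(k+1)&=F\eta_i(k)+Gv_i(k),\quad \hat y_i(k)=\hat C\eta_i(k),\quad w_i(k)=H\eta_i(k),\\
v_i(k)&=\hat y_i(k)+\mu\sum\nolimits_{j=0}^Na_{ij}(k)\big(\hat y_j(k)-\hat y_i(k)\big),\qquad \hat y_0=y.
\end{split}
\end{align}
Here $F,G,\hat C,H\ge{\bf 0}$, $F$ is Schur, and the order is the dimension of $\eta_i$. Since $v_i$ is a convex combination, the network is a positive system. The observer of \cite{li} is the case $C=\hat C=H=\I_n$, $F={\bf 0}$, $G=A$.

\begin{prob}\label{prob}
Given a nonnegative matrix $K$ with $n$ columns, find a network \eqref{sys:dist} such that $\hat y_i(k)-y(k)\to{\bf 0}$ and $w_i(k)-Kx(k)\to{\bf 0}$ for every follower, every switching signal, and all nonnegative initial states.
\end{prob}

\section{Main Result}\label{sec:main}

We first settle existence for a single observer, then pass to the network, and finally compute the order.

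Let $q$ be the least common multiple of the periods of the persistent classes of $A$, with $q=1$ if there are none. Put
\[
\bar A=A^q,\qquad \bar C=\mbox{col}(C,CA,\dots,CA^{q-1}).
\]
Every persistent class $J$ of $\bar A$ is primitive. For each such class, with feeding taken with respect to $\bar A$, define the following.
\begin{itemize}
\item $Z_J$ is the set of states fed by some persistent class that does not feed $J$. Its complement is $V_J$.
\item $A_{[J]}=\bar A_{V_JV_J}$ and $\rho_J=\rho(\bar A_{JJ})$.
\item $C_{[J]}$ consists of the rows of $\bar C$ that vanish on $Z_J$, restricted to $V_J$. It may have no rows.
\end{itemize}
Then $J\subset V_J$, and every persistent class in $V_J$ feeds $J$. No state of $Z_J$ feeds $V_J$, so $x_{V_J}$ evolves autonomously under $A_{[J]}$.

\begin{condP}
For every persistent class $J$ of $\bar A$:
\begin{itemize}
\item[(P1)] the pair $(A_{[J]},C_{[J]})$ is detectable;
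\item[(P2)] no real eigenvector $v$ of $A_{[J]}$ with eigenvalue in $[1,\rho_J)$ satisfies $C_{[J]}v\ge{\bf 0}$.
\end{itemize}
\end{condP}

Once the eigenspaces are known, this amounts to finitely many rank tests and linear programs. For primitive $A$ it says that $(A,C)$ is detectable and that $Cv$ has entries of both signs for every real eigenvector with eigenvalue in $[1,\rho(A))$.

We prove necessity for a much larger class than \eqref{sys:central}. An \emph{order-preserving estimator} is any sequence of maps $\Phi_k(y(0),\dots,y(k))\in\R^n$ that are nondecreasing in their nonnegative arguments.

\begin{lem}\label{lem:nec}
Suppose an order-preserving estimator satisfies
\begin{equation}\label{eq:rate}
\|\Phi_k(y(0),\dots,y(k))-x(k)\|\le\varepsilon_k(1+\|x(0)\|)\quad\text{for all }x(0)\ge{\bf 0},
\end{equation}
where $k\varepsilon_k\to0$. Then Condition P holds.
\end{lem}
\begin{proof}
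Let $\delta\in\R^n$ satisfy $\bar C\bar A^k\delta\ge{\bf 0}$ for $0\le k\le T$. The trajectories starting from the positive and the negative part of $\delta$ have ordered outputs up to time $qT$. Their estimates are ordered too, so
\begin{equation}\label{eq:compare}
\bar A^T\delta\ge-2\varepsilon_{qT}(1+\|\delta\|){\bf 1}.
\end{equation}

Suppose Condition P fails at $J$, and write $V=V_J$, $Z=Z_J$. If (P1) fails, take a complex eigenvector $v$ of $A_{[J]}$ with $|\lambda|\ge1$ and $C_{[J]}v={\bf 0}$, scaled so that some entry $v_i$ is real and negative. If (P2) fails, take the offending eigenvector $v$ and its eigenvalue $\lambda$. This vector also has a negative entry $v_i$. Indeed, if $v\ge{\bf 0}$, then \eqref{eq:voc} applied to $\lambda^kv$ shows that $v$ is positive at a persistent state. That state feeds $J$, so $v_J\gg{\bf 0}$. Then $\bar A_{JJ}v_J\le\lambda v_J$ contradicts $\lambda<\rho_J$.

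In both cases normalize $\|v\|=1$ and put $\xi(k)=\mathrm{Re}(\lambda^{k-T}v)$. This trajectory of $A_{[J]}$ satisfies
\[
\|\xi(k)\|\le1,\quad C_{[J]}\xi(k)\ge{\bf 0}\quad(0\le k\le T),\qquad \xi_i(T)=v_i<0.
\]

We now use the states in $Z$ to make the remaining outputs nonnegative. Lemma~\ref{lem:basic} applied to $\bar A_{ZZ}$ gives $g\gg{\bf 0}$ with $\bar A_{ZZ}g\ge g$. Choose $b>0$ such that $\bar A_{ZV}{\bf 1}\le bg$ and such that $c_V{\bf 1}\le b\,c_Zg$ for each row $c$ of $\bar C$ with $c_Z\ne{\bf 0}$. Define $\delta_V=\xi(0)$ and $\delta_Z=b(T+1)g$. By induction,
\[
(\bar A^k\delta)_V=\xi(k),\qquad(\bar A^k\delta)_Z\ge b(T+1-k)g\ge bg\qquad(0\le k\le T).
\]
Hence $\bar C\bar A^k\delta\ge{\bf 0}$ on this interval, while $\|\delta\|=O(T)$. If $Z$ is empty, the same holds with $\delta=\xi(0)$. Letting $T\to\infty$ in \eqref{eq:compare} gives $v_i\ge0$, a contradiction.
\end{proof}

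The next lemma is the core of the converse. It upgrades a condition on eigenvectors to a statement about all histories.

\begin{lem}\label{lem:key}
Suppose Condition P holds, and let $J$ be a persistent class of $\bar A$. Let $x$ be a nonzero history of $A_{[J]}$ with $C_{[J]}x(k)\ge{\bf 0}$ for all $k<0$. Then $x(k)\ge{\bf 0}$ for all $k\le0$, and $x_J(0)\gg{\bf 0}$.
\end{lem}
\begin{proof}
We use induction along the feeding order of the persistent classes. Let $D$ be the set of states of $V_J$ fed by $J$, and let $E=V_J\setminus D$. Then $x_E$ is a history of $\bar A_{EE}$. The states of $D\setminus J$ do not feed $J$, so none of them is persistent. Therefore $\rho_J$ is a simple eigenvalue of $\bar A_{DD}$, and all other eigenvalues have smaller modulus. Its nonnegative eigenvector $u$ is nonzero on $J$, and hence $u\gg{\bf 0}$.

\emph{Step 1: $x_E(k)\ge{\bf 0}$ for $k\le0$.} A persistent class $J'\subset E$ feeds $J$. Thus $V_{J'}\subset V_J$, and every row of $\bar C$ selected for $J'$ is also selected for $J$. The restriction of $x$ to $V_{J'}$ is either zero or covered by the induction hypothesis. So $x_{J'}(k)\ge{\bf 0}$ for $k\le0$. Formula \eqref{eq:voc} for $\bar A_{EE}$ extends this to all of $E$.

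\emph{Step 2: the slowest mode of $x$ has modulus at least $\rho_J$.} Let $\lambda\ge1$ be the smallest modulus of an eigenvalue present in $x$. By the Jordan form, there are an integer $d\ge0$ and constants $c_1,c_2>0$ with
\begin{equation}\label{eq:growth}
c_1|k|^d\lambda^k\le\|x(k)\|\le c_2|k|^d\lambda^k,\qquad k\le-1.
\end{equation}
Choose $k_j\to-\infty$ such that $x(k_j)/\|x(k_j)\|$ converges. Then
\[
\tilde x(k)=\lim_{j\to\infty}x(k_j+k)/\|x(k_j)\|
\]
is a nonzero history with $C_{[J]}\tilde x(k)\ge{\bf 0}$ and $\tilde x_E(k)\ge{\bf 0}$ for all $k\in\Z$. By \eqref{eq:growth}, $\lambda^{-k}\tilde x(k)$ is bounded on $\Z$, so it is a trigonometric polynomial. Its mean value $v$ satisfies $A_{[J]}v=\lambda v$ and $C_{[J]}v\ge{\bf 0}$.

A nonnegative trigonometric polynomial with zero mean vanishes identically, because its square then has zero mean as well. By (P1), $C_{[J]}\tilde x$ is not identically zero. Hence $v\ne{\bf 0}$, and (P2) gives $\lambda\ge\rho_J$.

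\emph{Step 3: $x_D(k)\ge{\bf 0}$ for $k\le0$.} Suppose first that $\lambda>\rho_J$. Step~1 gives $x_D(k)\ge\bar A_{DD}^tx_D(k-t)$, and the right side tends to zero as $t\to\infty$ by \eqref{eq:growth}.

Suppose next that $\lambda=\rho_J$. Let $\ell\gg{\bf 0}$ be a left Perron vector of $\bar A_{JJ}$. The bounded sequence $\lambda^{-k}\ell^\top\tilde x_J(k)$ has the increments
\[
\lambda^{-k-1}\ell^\top\bar A_{JE}\tilde x_E(k)\ge0.
\]
They form a trigonometric polynomial with zero mean, so they vanish. Thus $\bar A_{JE}\bar A_{EE}^t\tilde x_E(k)={\bf 0}$ for all $k$ and all $t\ge0$. Every persistent state of $E$ feeds $J$ along a path that stays in $E$ until it enters $J$. Since $\tilde x_E\ge{\bf 0}$, the persistent entries of $\tilde x_E$ vanish, and \eqref{eq:voc} gives $\tilde x_E\equiv{\bf 0}$.

It follows that $\tilde x_D(k)=\beta\lambda^ku$ for some real $\beta$. The output $C_{[J]}\tilde x$ is nonnegative and nonzero, so $\beta>0$. Hence $x_D(k_j)\gg{\bf 0}$, and so $x(k_j)\ge{\bf 0}$, for all large $j$. As $A_{[J]}\ge{\bf 0}$ and $k_j\to-\infty$, the whole history is nonnegative.

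\emph{Step 4: strict positivity.} Since $x$ is nonzero, \eqref{eq:voc} shows that some persistent entry $x_l(k)$ is positive for arbitrarily negative $k$. State $l$ feeds the primitive class $J$, so $(A_{[J]}^t)_{il}>0$ for all $i\in J$ and all large $t$. Therefore $x_J(0)\gg{\bf 0}$.
\end{proof}

We can now state the existence theorem.

\begin{thm}\label{thm:exist}
For any positive leader \eqref{sys:leader}, the following are equivalent.
\begin{itemize}
\item[1)] A positive observer \eqref{sys:central} of some finite order exists.
\item[2)] Some order-preserving estimator satisfies \eqref{eq:rate} with $k\varepsilon_k\to0$.
\item[3)] Condition P holds.
\item[4)] There are $\tau\ge1$ and $h_1,\dots,h_\tau\in\R_+^{n\times p}$ such that every history of $A$ satisfies
\begin{equation}\label{eq:fir}
x(k)=\sum\nolimits_{t=1}^\tau h_t\,Cx(k-t),\qquad k\in\Z.
\end{equation}
\end{itemize}
\end{thm}
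\begin{proof}
1)$\Rightarrow$2). With $\eta(0)={\bf 0}$, the observer is order-preserving. Its error is linear in $x(0)$ and is the output of a finite-dimensional time-invariant system. Since it tends to zero, it does so exponentially.

2)$\Rightarrow$3) is Lemma~\ref{lem:nec}.

3)$\Rightarrow$4). Work on the space of histories of $\bar A$. Let $\Omega$ be the set of finite nonnegative combinations of the entries of $\bar Cx(-t)$, $t\ge1$, viewed as functionals of $x$.

Let $i$ belong to a persistent class $J$. If $x_i(0)\le0$ and $C_{[J]}x_{V_J}(-t)\ge{\bf 0}$ for all $t\ge1$, then $x_{V_J}\equiv{\bf 0}$ by Lemma~\ref{lem:key}. Lemma~\ref{lem:sep} thus places the functional $x_i(0)$ in $\Omega$. By a time shift, so is $x_i(k)$ for each $k\le0$.

If $i$ is not persistent, \eqref{eq:voc} writes $x_i(0)$ as a convergent series of elements of $\Omega$. Lemma~\ref{lem:sep}, applied to the terms of this series, again gives $x_i(0)\in\Omega$.

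Finally, a history of $A$ sampled at the multiples of $q$ is a history of $\bar A$, and $\bar Cx(-qt)$ lists values of $Cx$ at negative times. This proves \eqref{eq:fir} for $k=0$, and hence for all $k$.

4)$\Rightarrow$1). Store $y(k-1),\dots,y(k-\tau)$ in a shift register and set $H=[h_1\ \cdots\ h_\tau]$. Then $F$ is nonnegative and nilpotent. Each trajectory differs from a history by an exponentially decaying term, so the error decays exponentially.
\end{proof}

The theorem also gives a design procedure. If the columns of $B$ span the spectral subspace of $A$ for $|\lambda|\ge1$, then \eqref{eq:fir} is the linear program
\[
\sum\nolimits_{t=1}^\tau h_tCA^{\tau-t}B=A^\tau B,\qquad h_t\ge{\bf 0}.
\]
One solves it for $\tau=1,2,\dots$, and Condition P tells in advance whether this search ends.

We next show that the same register works in a switching network. Leaders with polynomial growth are included.

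\begin{thm}\label{thm:dist}
Suppose Assumption~\ref{ass:graph} holds and $\rho(A)\le1$. Then Problem~\ref{prob} with $K=\I_n$ is solvable if and only if Condition P holds. In that case the matrices $F,G,\hat C,H$ can be chosen independently of $N$ and of the graphs, and the errors decay exponentially.
\end{thm}
\begin{proof}
For necessity, keep one graph fixed and start all observers at zero. The network is then a time-invariant positive system driven by $y$, so $w_1$ satisfies statement 2) of Theorem~\ref{thm:exist}.

For sufficiency, take $h_t$ from \eqref{eq:fir}. Let $Y$ be the set of states fed by persistent classes of $A$. Histories vanish outside $Y$ by \eqref{eq:voc}, so we may set the rows of $h_t$ outside $Y$ to zero. Put $M_t=h_tC$ and $M(z)=\sum_tM_tz^{-t}$.

We claim that $\rho(M(1))\le1$. Take $g$ from Lemma~\ref{lem:basic}, and let $x^*$ be the history with $x^*(k)-A^kg\to{\bf 0}$. It grows at most polynomially, and $x^*(k)\ge g/2$ for large $k$. Suppose $\rho(M(z))\ge1$ for some $z>1$. A corresponding nonnegative eigenvector $u$ is supported in $Y$ and satisfies $M(z)u\ge u$. For some $\epsilon>0$, the inequality $x^*(k)\ge\epsilon z^ku$ holds at $\tau$ consecutive times. By \eqref{eq:fir} it holds at all later times, which is impossible. The claim follows by letting $z\downarrow1$.

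Now use shift registers with $w_i(k)=\sum_th_tv_i(k-t)$ for $k\ge\tau$, and let $\hat y_i=Cw_i$. The stacked error $\tilde w=\mbox{col}(w_1-x,\dots,w_N-x)$ obeys
\[
\tilde w(k)=\sum\nolimits_{t=1}^\tau\big(W(k-t)\otimes M_t\big)\tilde w(k-t)+r(k),
\]
where $r$ decays exponentially. The initial data can be absorbed into finitely many values of $r$.

The effect of $r(k-l)$ on $\tilde w(k)$ is a sum over all decompositions $t_1+\dots+t_s=l$. Each term is the Kronecker product of a product of $s$ matrices $W$ with $M_{t_1}\cdots M_{t_s}$. Choose $0<\zeta<1$ with $\theta\rho(M(\zeta))<1$. By Lemma~\ref{lem:graph}, each $n\times n$ block of this sum is entrywise at most
\[
c\,\zeta^l\sum\nolimits_{s\ge0}\theta^sM(\zeta)^s=c\,\zeta^l\big(\I_n-\theta M(\zeta)\big)^{-1}.
\]
Thus $\tilde w$ decays exponentially.
\end{proof}

When Condition P fails, the followers may still be able to estimate the signals that their controllers need. For a marginally stable leader we can describe these signals and the memory required.

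The unimodular eigenvalues of such a leader are semisimple $q$-th roots of unity. Hence $\Pi=\lim_{k\to\infty}A^{qk}\ge{\bf 0}$ exists, commutes with $A$, and satisfies $A^q\Pi=\Pi^2=\Pi$. Define the pointed polyhedral cone
\[
\Gamma=\mbox{cone}\{\text{rows of }CA^t\Pi:\ 0\le t<q\},
\]
and let $\nu$ be the number of its extreme rays.

\begin{thm}\label{thm:order}
Suppose Assumption~\ref{ass:graph} holds and the leader is marginally stable. Then Problem~\ref{prob} is solvable if and only if every row of $K\Pi$ lies in $\Gamma$. In that case the minimal order is exactly $\nu$. If $p=1$ and $C\Pi\ne{\bf 0}$, then $\nu$ is the least period of the sequence $CA^k\Pi$.
\end{thm}
\begin{proof}
Write $A^{-t}\Pi$ for $A^{(q-1)t}\Pi$. Consider any solution of order $m$. Since $v_i-y\to{\bf 0}$ and $F$ is Schur, we have $\eta_i-\Theta x\to{\bf 0}$, where
\[
\Theta=\sum\nolimits_{t\ge1}F^{t-1}GCA^{-t}\Pi,\qquad\Theta A=F\Theta+GC\Pi.
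\]
Taking limits along the multiples of $q$ gives $\hat C\Theta=C\Pi$ and $H\Theta=K\Pi$. The rows of $\Theta$ lie in the closed cone $\Gamma$, and hence so do those of $K\Pi$. The cone generated by the $m$ rows of $\Theta$ contains the rows of $C\Pi$. It is invariant under right multiplication by $A$, because $\Theta A=(F+G\hat C)\Theta$. So it equals $\Gamma$, and $m\ge\nu$.

Conversely, right multiplication by $A$ maps $\Gamma$ onto itself, and its $q$-th power is the identity on $\Gamma$. It therefore permutes the extreme rays, and a ray whose orbit has length $T$ is fixed pointwise by $A^T$. Every extreme ray contains a generator of $\Gamma$. Thus each orbit contains the ray of $c_r\Pi$ for some row $c_r$ of $C$.

For each orbit, choose such an index $r$ and let each follower store the last $T$ values of the $r$-th entry of $v_i$. This uses $\nu$ states in total. Let $\Theta$ consist of the matching rows $c_rA^{-t}\Pi$, $1\le t\le T$. They generate $\Gamma$, so there are $\hat C,H\ge{\bf 0}$ with $\hat C\Theta=C\Pi$ and $H\Theta=K\Pi$. For the chosen indices we may take $\hat y_{i,r}(k)=v_{i,r}(k-T)$. The errors $e=\mbox{col}(\hat y_{1,r}-y_r,\dots,\hat y_{N,r}-y_r)$ then satisfy
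\[
e(k+T)=W(k)e(k)+\big(y_r(k)-y_r(k+T)\big){\bf 1}.
\]
The last term decays exponentially, and so does $e$ by Lemma~\ref{lem:graph}. Hence $\eta_i-\Theta x\to{\bf 0}$, which solves the problem. For $p=1$ there is one orbit, and its length is the stated period.
\end{proof}

Let $\mathcal L(n)$ be Landau's function, the largest order of a permutation of $n$ objects. It satisfies $\ln\mathcal L(n)\sim\sqrt{n\ln n}$ \cite{landau}.

\begin{cor}\label{cor:landau}
Suppose Assumption~\ref{ass:graph} holds.
\begin{itemize}
\item[1)] Among marginally stable leaders of dimension $n$ with $p=1$ and $K=C$, the largest minimal order is exactly $\mathcal L(n)$.
\item[2)] Let $A$ be a permutation matrix with cycle lengths $T_1,\dots,T_s$, and let $Kx$ be the sum of one state from each cycle. If $C\in\R_+^{p\times n}$ may be chosen freely, the minimal order is
\[
\min_{\mathcal S}\ \sum_{S\in\mathcal S}\mathrm{lcm}\{T_j:j\in S\},
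\]
where $\mathcal S$ ranges over the partitions of $\{1,\dots,s\}$ into at most $p$ sets.
\end{itemize}
\end{cor}
\begin{proof}
We start with 2). Here $\Pi=\I_n$, and solvability means that $K$ is a sum of vectors on extreme rays of $\Gamma$. For cycle $j$, choose a summand that is positive at the selected state. It vanishes on the rest of that cycle, so the length of its orbit is a multiple of $T_j$. There are at most $p$ orbits, and grouping the cycles by orbit gives the lower bound. To attain it, use one output for each $S$, equal to the sum of the selected states of its cycles.

For 1), the period divides $q$, and the periods of the persistent classes sum to at most $n$. So $\nu\le\mathcal L(n)$. Part 2) with $p=1$ gives equality for a permutation of maximal order.
\end{proof}

For a permutation of maximal order, part 2) yields $m^p\ge\mathcal L(n)$. An order $m$ polynomial in $n$ therefore needs at least a constant times $\sqrt{n/\ln n}$ scalars per message, whichever nonnegative outputs the leader sends.

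\section{Discussion}\label{sec:discuss}

\subsection{Continuous-time leaders}

Consider $\dot x=Ax$, $y=Cx$, with $A$ Metzler and $C\ge{\bf 0}$. A positive observer now has the form $\dot\eta=F\eta+Gy$, $w=H\eta$, with $F$ Metzler and Hurwitz and $G,H\ge{\bf 0}$. Feeding and classes are those of $e^A$. A class $J$ is persistent if the largest real eigenvalue $\alpha_J$ of $A_{JJ}$ is nonnegative. Form $A_{[J]}$ and $C_{[J]}$ as before, with $(A,C)$ in place of $(\bar A,\bar C)$.

\begin{thm}\label{thm:ct}
A continuous-time positive observer of some finite order exists if and only if, for every persistent class $J$, the pair $(A_{[J]},C_{[J]})$ is detectable and no real eigenvector $v$ of $A_{[J]}$ with eigenvalue in $[0,\alpha_J)$ satisfies $C_{[J]}v\ge{\bf 0}$.
\end{thm}
\begin{proof}
Choose $s>0$ with $s|\mathrm{Im}\,\lambda|<\pi$ for all eigenvalues of $A$. The matrix $e^{sA}$ is nonnegative with positive diagonal, so its classes are primitive. The matrices $e^{sA_{[J]}}$ and $A_{[J]}$ have the same eigenvectors, and positive eigenvalues of the former correspond to real eigenvalues of the latter. The stated test is therefore Condition P for $(e^{sA},C)$.

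Suppose it fails. Take $v$ with $v_i<0$ as in Lemma~\ref{lem:nec}, let $\lambda$ be its eigenvalue for $A_{[J]}$, and put $\xi(t)=\mathrm{Re}(e^{\lambda(t-T)}v)$. Let $g_0$ be the sum of the Perron vectors of the persistent classes in $Z$. Then $g=e^{A_{ZZ}}g_0\gg{\bf 0}$ and $A_{ZZ}g\ge{\bf 0}$. Choose $b$ and $\delta$ as in that lemma, with $(A,C)$ in place of $(\bar A,\bar C)$. The function $\psi(t)=(e^{tA}\delta)_Z-b(T+1-t)g$ satisfies $\psi(0)={\bf 0}$ and $\dot\psi\ge A_{ZZ}\psi$ on $[0,T]$, so it is nonnegative there. Thus $Ce^{tA}\delta\ge{\bf 0}$ on $[0,T]$, while $(e^{TA}\delta)_i=v_i$ and $\|\delta\|=O(T)$. As in \eqref{eq:compare}, this excludes a positive observer.

Suppose the test holds. For a row $c$ of $C_{[J]}$ and positive integers $\kappa,l$, consider the functional
\[
\int_0^\infty\frac{\kappa^lt^{l-1}e^{-\kappa t}}{(l-1)!}\,c\,x(-t)\,dt
\]
on the solutions of $\dot x=A_{[J]}x$ with at most polynomial backward growth. As $\kappa\to\infty$ and $l/\kappa\to t_0>0$, it tends to $cx(-t_0)$. If all these functionals are nonnegative, the past outputs are thus nonnegative. Lemma~\ref{lem:key} for the sampled solution then gives $x\equiv{\bf 0}$ or $x_J(0)\gg{\bf 0}$.

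By Lemma~\ref{lem:sep}, each persistent state is a finite nonnegative combination of these functionals. Each functional is the steady-state response of a chain of $l$ stable positive first-order lags. Finitely many such chains therefore produce $w_P$ with $w_P-x_P\to{\bf 0}$. Appending $\dot w_R=A_{RR}w_R+A_{RP}w_P$, where $A_{RR}$ is Hurwitz, completes the observer.
\end{proof}

\subsection{Consequences for multi-agent systems}

Consider positive followers $(A_i,B_i,C_i)$ as in \cite{li}. That paper uses a gain $K_{1i}\le{\bf 0}$ with $A_i+B_iK_{1i}$ nonnegative and Schur, and solutions $X_i,U_i\ge{\bf 0}$ of $X_iA=A_iX_i+B_iU_i$, $C_iX_i=C$. Put $K_{2i}=U_i-K_{1i}X_i\ge{\bf 0}$. Whenever Theorem~\ref{thm:dist} or~\ref{thm:order} supplies a nonnegative estimate $z_i$ of $K_{2i}x$, the control $u_i=K_{1i}x_i+z_i$ keeps the follower state $x_i$ nonnegative. The deviation $x_i-X_ix$ obeys a Schur system with vanishing input. Positive consensus is thus reached with output communication only.

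On a fixed digraph no bound on $\rho(A)$ is needed, and the sensors may be spread over the nodes. Allow any time-invariant positive linear network, with messages of any size. Every node can estimate $x$ if and only if the sensors of each strongly connected component without incoming edges jointly satisfy Condition P. Necessity follows from Theorem~\ref{thm:exist}, since such a component receives no other information. For sufficiency, relay the measurements of such a component with a delay of $N$ steps and use $A^N\sum_th_ty(k-N-t)$. This is a positive counterpart of the detectability criterion of \cite{park}.

\subsection{Relationships with existing results}

Allowing the observer to be larger than the plant is the idea of \cite{back}. For a single output, the obstruction caused by a second unstable real eigenvalue also belongs to that line of work \cite{dautrebande,back}. It is closely related to results on scalar recursions with nonnegative coefficients \cite{handelman,roitman}. Theorems~\ref{thm:exist} and~\ref{thm:ct} add the selection of sensors for each class and show that the resulting test is exact for all positive systems.

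The mean-value argument in Step~2 of Lemma~\ref{lem:key} comes from controllability with positive inputs \cite{brammer}. Counting the rays of an invariant cone, as in Theorem~\ref{thm:order}, is a basic method of positive realization \cite{benvenuti}. Landau's function plays a similar role for unary automata \cite{chrobak}.

Some works, such as \cite{rami}, ask only that $GC\ge{\bf 0}$ instead of $G\ge{\bf 0}$. Theorems~\ref{thm:exist} and~\ref{thm:ct} decide that variant too. Let the rows of $C'$ generate the polyhedral cone of nonnegative vectors in the row space of $C$. The nonnegative products $GC$ are exactly the products $G'C'$ with $G'\ge{\bf 0}$, so one applies the test to $(A,C')$.

Our impossibility results concern positive linear or order-preserving observers. Clipping a conventional estimate at zero also gives a nonnegative signal, but the resulting observer is in general neither linear nor order-preserving.

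\section{Examples}\label{sec:example}

\emph{Sensor placement.} Let
\[
A=\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad
C_a=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad
C_b=\begin{bmatrix}2&1\\3&1\end{bmatrix}.
\]
The eigenvalues are $4$ and $2$, and the latter has the eigenvector $v=\mbox{col}(1,-1)$. Since $C_bv\gg{\bf 0}$, no positive observer exists for $C_b$, although this matrix is invertible. The matrix $C_a$ passes the test, and indeed
\[
x(k)=\frac13\begin{bmatrix}14&2\\2&14\end{bmatrix}y(k-2).
\]
No Luenberger gain $G\ge{\bf 0}$ works, because $A-GC_a\ge{\bf 0}$ forces the diagonal entries of this matrix to be at least one.

\emph{The rate in \eqref{eq:rate} is sharp.} For the ramp $x_1(k+1)=x_1(k)$, $x_2(k+1)=x_1(k)+x_2(k)$, $y=x_2$, condition (P1) fails at $J=\{1\}$. Yet the order-preserving estimate $\mbox{col}(y(k)/k,\,y(k))$ has error $x_2(0)/k$.

\emph{The order is unbounded in dimension three.} Let $A=2\I_3+{\bf 1}{\bf 1}^\top+\epsilon Q$ and $C=[1\ 0\ 0]$, where $Q$ is a cyclic permutation matrix and $0<\epsilon\le1$. The eigenvalues are $5+\epsilon$ and $re^{\pm\mathrm i\omega}$, with $\sqrt3\le r<2$ and $0<\omega\le\epsilon/\sqrt3$. The pair is observable, so Condition P holds. We show that every positive observer has order $m\ge1/(4\epsilon)$.

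The numbers $\varphi_t=CHF^{t-1}G\ge0$ satisfy $\sum_{t\ge1}\varphi_t\lambda^{-t}=1$ at each eigenvalue $\lambda$. Hence $\sigma=\sum_t\varphi_tr^{-t}\ge5/r>2$, and
\[
\sigma/2\le\sigma-1=\sum\nolimits_t\varphi_tr^{-t}(1-\cos t\omega)\le\omega\sum\nolimits_tt\varphi_tr^{-t}.
\]
With $\Psi=(\I_m-F/r)^{-1}$, we have $\sigma=CH\Psi G/r$, and the last sum equals $CH\Psi^2G/r$. Splitting paths at their first visit to $a$ gives $\Psi_{ia}\Psi_{aj}\le\Psi_{aa}\Psi_{ij}$. Also $(F^t)_{aa}\le\rho(F)^t\le1$, so $\Psi_{aa}\le r/(r-1)<3$. Thus $\Psi^2\le3m\Psi$, and $1/2\le3m\omega\le2m\epsilon$.

\emph{Periodic leaders.} The leader simulated in \cite{li} has cycles of lengths $1$ and $2$, with $C=[1\ 1\ 0.5]$, so $\nu=2$. The data reported there give $K_{25}=CA$, $K_{23}=K_{24}=0.4C+0.2CA$ and, up to rounding, $K_{21}=K_{22}=0.013C+0.202CA$. These rows lie in $\Gamma$, so two observer states and one scalar per message suffice.

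In contrast, take a permutation leader with $100$ states whose cycle lengths are the primes from $2$ to $23$, and let $y$ be the sum of one state from each cycle. It satisfies the leader assumption of \cite{li}, whose observer uses $100$ states and sends $100$ scalars. With one scalar per message, the minimal order is $223\,092\,870$.

\section{Conclusion}\label{sec:conclusion}

We have characterized the positive linear systems that admit an internally positive state observer of some order, in both time domains. For discrete-time leaders with spectral radius at most one, the same condition governs output-based distributed observers over switching rooted digraphs. For marginally stable leaders, the minimal order of these distributed observers is the number of extreme rays of an explicit cone. The exact order for growing leaders, and the case of exponentially growing leaders over switching graphs, remain open.

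\end{document}
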